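\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{One Bump Suffices: An Elementary Proof of Universality\\ for Multi-Modal Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models with a Gaussian mixture prior are meant to devote one latent cluster to each component of the data. A theorem of Pandeva and Schubert supports this design: for any nonconstant, bounded, continuous activation, a single network sends disjoint annuli arbitrarily close, in Hausdorff distance, to given compact connected manifolds. Their proof rests on the Hopf--Rinow theorem, a mollification step and the classical universal approximation theorem. In this paper, we give a proof that needs none of the three and quotes nothing in their place. We average the activation into one bump function and write the generator as an explicit telescoping sum of rescaled bumps. The argument uses only compactness, connectedness and the Riemann integral, and the network has one hidden layer.
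\end{abstract}

\section{Introduction}
The generator of a Generative Adversarial Network (GAN) \citep{goodfellow} is a continuous map from a latent space to an observation space. It therefore preserves connectedness, whereas data with several classes often lie on several separate manifolds. The MMGAN model of \citet{mmgan} responds by drawing the noise from a mixture of Gaussians, each concentrated on an annulus. Their main theorem states that a single network can carry each annulus approximately onto its own manifold.

The existing route to such statements has two stages. One first maps a latent set \emph{exactly} onto each manifold, and then approximates this map with a theorem that covers \emph{every} continuous function. Each stage relies on a substantial result, and each delivers more than is required. The Hausdorff distance hardly distinguishes a manifold from a walk that passes near all of its points in short steps, and it ignores the speed at which the walk is traversed.

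In this paper, we use these two facts to remove both stages. The first replaces the geometry by a finite walk. The second lets us take each step of the walk on its own scale, where it can be switched on by any bounded function that is close to $1$ near the origin and close to $0$ far away. One integral produces such a function from any admissible activation, even an oscillating one. After two short lemmas, the theorem follows from formula~\eqref{eq:F} below.

\section{Related Work}
The closest earlier results are those of \citet{mmgan} and \citet{khrulkov}. The latter map a cube onto a compact connected manifold, using the exponential map and the Hopf--Rinow theorem in the smooth case and Brown's mapping theorem in the topological case. For several manifolds they interpolate between disjoint boxes and apply the universal approximation theorem (their Theorem~5.2). This argument adapts to annuli, and it is the simplest earlier one that we know. \citet{mmgan} transfer the same kind of surjection to spheres, center annuli at vertices of a cube, mollify, and then approximate. As written, their construction allows at most $2^{d+1}$ manifolds of dimension $d$, and it takes the images of the annuli to be unchanged by mollification, which need not hold. Neither step occurs in our proof.

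The universal approximation theorem is due to \citet{cybenko} for sigmoidal activations and to \citet{hornik} for the class considered here. Both proofs use the Hahn--Banach theorem, the Riesz representation theorem and Fourier transforms. \citet{leshno} instead smooth the activation and reduce to the Weierstrass theorem. Elementary proofs exist for sigmoidal activations \citep{chen,costarelli,monico}, but these do not cover an activation such as the cosine.

Several of our ingredients are borrowed. Replacing a manifold by a curve is familiar from the approximation of distributions by ReLU networks \citep{bailey,perekrestenko,wang}. In particular, \citet{yang} project the noise to a line and run a polygon through finitely many target points. Telescoping sums in which at most one term is in transition come from the constructive proofs for sigmoids \citep{chen,costarelli}. \citet{funahashi} forms a bump from a monotone activation by subtracting two translates, and turns integrals into networks by Riemann sums. Lemma~\ref{lem:walk} is the textbook chain property of connected sets. What we add is the averaging over dilations in Lemma~\ref{lem:bump}, which makes monotonicity unnecessary, and the use of geometric scales, which lets a bump do the work of a sigmoid. We are not aware of an earlier use of these two devices for this problem.

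\section{Generator Networks}
Throughout, the activation $\phi:\R\to\R$ is nonconstant, bounded and continuous, and $\|\cdot\|$ is the Euclidean norm. A \textbf{network} is a fully connected network with one hidden layer, i.e.\ a finite sum
\[
G(z)=\sum_q c_q\,\phi(\langle w_q,z\rangle+b_q),\qquad z,w_q\in\R^m,\quad b_q\in\R,\quad c_q\in\R^p .
\]
Networks remain networks under addition, affine substitutions in the input and linear maps of the output. An \textbf{annulus} in $\R^m$ is a set $\{z: r\le\|z-\mu\|\le R\}$ with $0<r<R$. It is compact and $m$-dimensional. The \textbf{Hausdorff distance} $d_H(X,Y)$ of two nonempty compact sets is the least $\delta\ge0$ such that every point of either set lies within $\delta$ of the other set.

\section{Multi-Modal Generators}
We first build a bump from the activation. We then use it to prove the theorem, and finally relate the resulting annuli to Gaussian clusters.

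\subsection{Bump Construction}
Let $M=\sup\phi-\inf\phi$, so that $0<M<\infty$. Pick $a,b\in\R$ with $c:=\phi(b)-\phi(a)\ge M/2$, and set
\begin{equation}\label{eq:B}
B(u)=\frac1c\int_0^1\big(\phi(b+su)-\phi(a+su)\big)\,\mathrm{d}s .
\end{equation}
For example, $\phi=\cos$ with $a=\pi$ and $b=0$ gives $B(u)=\sin(u)/u$.

\begin{lemma}\label{lem:bump}
We have $|B|\le2$, $\lim_{u\to0}B(u)=1$ and $\lim_{|u|\to\infty}B(u)=0$. Moreover, there are networks $B_N$ that converge to $B$ uniformly on bounded intervals.
\end{lemma}

\begin{proof}
The first claim holds because $M/c\le2$, and the second because $\phi$ is continuous at $a$ and $b$. For the third,
\[
c\,u\,B(u)=\int_b^{b+u}\phi-\int_a^{a+u}\phi=\int_a^b\big(\phi(y+u)-\phi(y)\big)\,\mathrm{d}y ,
\]
which is at most $M|b-a|$ in absolute value. Finally, let $B_N$ be the Riemann sum of \eqref{eq:B} with nodes $s=\frac1N,\frac2N,\dots,1$. It is a network in $u$. The convergence is uniform for $|u|\le T$, since the integrand is uniformly continuous in $(s,u)\in[0,1]\times[-T,T]$.
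\end{proof}

\subsection{Universal Approximation Theorem for Disjoint Annuli}
The following lemma is all the geometry that we need.

\begin{lemma}\label{lem:walk}
Let $X\subset\R^p$ be nonempty, compact and connected, and let $\delta>0$. Then there is a walk $x_1,\dots,x_n\in X$ with $\|x_{j+1}-x_j\|\le\delta$ for $j<n$, such that every point of $X$ lies within $\delta$ of some $x_j$.
\end{lemma}

\begin{proof}
Cover $X$ by finitely many open balls of radius $\delta/2$ centered in $X$, and join two centers if their balls meet. This graph is connected. Otherwise, the balls of one component and the remaining balls would split $X$ between two disjoint open sets. Take any walk in the graph that visits every vertex.
\end{proof}

We can now prove Theorem~1 of \citet{mmgan}.

\begin{theo}\label{theo:main}
Let $\X_1,\dots,\X_K\subset\R^p$, $p\ge d$, be disjoint compact connected $d$-dimensional manifolds, let $\phi$ be any nonconstant, bounded, continuous activation, and let $\epsilon>0$. Then there are a network $G:\R^{d+1}\to\R^p$ with activation $\phi$ and disjoint annuli $S_1,\dots,S_K\subset\R^{d+1}$ with
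\[
d_H(G(S_i),\X_i)<\epsilon\qquad\text{for } i=1,\dots,K .
\]
\end{theo}

\begin{proof}
Put $\delta=\epsilon/6$. In each $\X_i$ take a walk $x_{i,1},\dots,x_{i,n}$ from Lemma~\ref{lem:walk}, repeating last points so that $n$ is the same for all $i$. Set $x_{i,0}=0$ and $v_{i,j}=x_{i,j}-x_{i,j-1}$, and choose $\eta>0$ with $\eta\sum_{i,j}\|v_{i,j}\|\le\delta$. By Lemma~\ref{lem:bump} there is $\lambda>1$ such that
\[
|B(u)-1|\le\eta\ \text{ if } |u|\le1/\lambda\quad(\text{``on''}),\qquad
|B(u)|\le\eta\ \text{ if } |u|\ge\lambda\quad(\text{``off''}).
\]
On the disjoint intervals $I_i=[2i-\lambda^{-2},\,2i+\lambda^{-2}]$ consider
\begin{equation}\label{eq:F}
F(t)=\sum_{l=1}^K\sum_{j=1}^n v_{l,j}\,B\big(\lambda^{2j-1}(t-2l)\big).
\end{equation}

Given $t\in I_i$, let $k$ be the largest index in $\{1,\dots,n\}$ with $|t-2i|\le\lambda^{-2k}$. Every index arises in this way, namely for $t=2i+\lambda^{-2k}$. The bump in the term $(l,j)$ is
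\begin{itemize}
\item off if $l\ne i$, because $|t-2l|\ge1$;
\item on if $l=i$ and $j\le k$, because $|t-2i|\le\lambda^{-2k}$;
\item off if $l=i$ and $j\ge k+2$, because then $k<n$ and so $|t-2i|>\lambda^{-2k-2}$.
\end{itemize}
Rounding these bumps to $0$ or $1$ changes the sum by at most $\delta$, and the rounded terms telescope to $x_{i,k}$. The only other term is $(i,k+1)$, present if $k<n$. Its norm is at most $2\|x_{i,k+1}-x_{i,k}\|\le2\delta$. Hence $\|F(t)-x_{i,k}\|\le3\delta$.

Replacing $B$ by $B_N$ turns \eqref{eq:F} into a network $F_N$. By Lemma~\ref{lem:bump} we can fix $N$ so large that $\|F_N-F\|\le\delta$ on all the intervals $I_i$. Then every point of $F_N(I_i)$ is within $4\delta$ of some $x_{i,k}\in\X_i$. Conversely, every point of $\X_i$ is within $\delta$ of some $x_{i,k}$, and so within $5\delta$ of $F_N(I_i)$.

Finally, take any unit vector $e\in\R^{d+1}$ and any $0<\theta<1$, and define
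\[
G(z)=F_N(\langle e,z\rangle),\qquad
S_i=\{z\in\R^{d+1}:\theta\lambda^{-2}\le\|z-2ie\|\le\lambda^{-2}\}.
\]
The projection $z\mapsto\langle e,z\rangle$ sends $S_i$ into $I_i$, so the annuli are disjoint. For $d\ge1$ it sends the outer sphere of $S_i$ onto $I_i$. Thus $G(S_i)=F_N(I_i)$ and $d_H(G(S_i),\X_i)\le5\delta<\epsilon$. For $d=0$ each $\X_i$ is a point, and the inclusion $G(S_i)\subseteq F_N(I_i)$ already gives this bound.
\end{proof}

For $d\ge1$ the proof never uses the manifold structure. It applies to any finite family of nonempty compact connected sets and to any latent dimension of at least two, so the dimension of the data need not be known.

\subsection{Cluster Placement}
The remarks in this subsection are not needed for Theorem~\ref{theo:main}. We assume $d\ge1$.

The radii of the annuli may be prescribed. Given $0<r<R$, take $\theta=r/R$ and replace $G(z)$ by $G\big(z/(\lambda^2R)\big)$. The annuli become
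\[
\{z: r\le\|z-\mu_i\|\le R\},\qquad \mu_i=2i\lambda^2R\,e .
\]
The choice $r=\sqrt d-\tau$ and $R=\sqrt d+\tau$, with $0<\tau<\sqrt d$, gives the annuli that \citet{mmgan} attach to Gaussians $\mathcal{N}(\mu_i,\mathbb{I}_{d+1})$. The mixture interpretation is therefore retained, with means on a line in place of vertices of a cube.

The theorem leaves the centers free, and our proof uses this freedom. To prescribe arbitrary disjoint annuli $S_i$, one can combine Lemma~\ref{lem:walk} with Theorem~2 of \citet{hornik}, which states that scalar networks with activation $\phi$ are uniformly dense in $C(Z)$ for every compact $Z\subset\R^m$. Map $S_i$ continuously onto the polygon through $x_{i,1},\dots,x_{i,n}$, using $\langle e,z\rangle$ as the parameter. This polygon has Hausdorff distance at most $\delta$ from $\X_i$. Since the annuli are disjoint and compact, the combined map is continuous on $Z=\bigcup_iS_i$. Approximating it coordinatewise, to total error at most $\delta$, gives a network with $d_H(G(S_i),\X_i)\le2\delta$.

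\section{Conclusions}
We have derived the universality theorem for MMGAN generators, for every admissible activation and any number of components, from one integral, one finite walk per component and one telescoping sum. No parametrization of a manifold and no density theorem enters the proof. Like the original statement, the result concerns the generated sets only. It does not control how the generated mass is spread over them, and our construction is not designed to be efficient, since its weights grow geometrically with the length of the walks.

\begin{thebibliography}{99}

\bibitem[Bailey and Telgarsky(2018)]{bailey}
Bailey, B., and Telgarsky, M. 2018.
Size-Noise Tradeoffs in Generative Networks.
In \emph{Advances in Neural Information Processing Systems}. arXiv:1810.11158.

\bibitem[Chen, Chen, and Liu(1992)]{chen}
Chen, T.; Chen, H.; and Liu, R.-W. 1992.
A Constructive Proof and an Extension of Cybenko's Approximation Theorem.
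In \emph{Computing Science and Statistics}, 163--168. Springer.

\bibitem[Costarelli and Spigler(2013)]{costarelli}
Costarelli, D., and Spigler, R. 2013.
Constructive Approximation by Superposition of Sigmoidal Functions.
\emph{Analysis in Theory and Applications} 29(2):169--196.

\bibitem[Cybenko(1989)]{cybenko}
Cybenko, G. 1989.
Approximation by Superpositions of a Sigmoidal Function.
\emph{Mathematics of Control, Signals and Systems} 2(4):303--314.

\bibitem[Funahashi(1989)]{funahashi}
Funahashi, K. 1989.
On the Approximate Realization of Continuous Mappings by Neural Networks.
\emph{Neural Networks} 2:183--192.

\bibitem[Goodfellow et~al.(2014)]{goodfellow}
Goodfellow, I.; Pouget-Abadie, J.; Mirza, M.; Xu, B.; Warde-Farley, D.; Ozair, S.; Courville, A.; and Bengio, Y. 2014.
Generative Adversarial Nets.
In \emph{Advances in Neural Information Processing Systems}, 2672--2680.

\bibitem[Hornik(1991)]{hornik}
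Hornik, K. 1991.
Approximation Capabilities of Multilayer Feedforward Networks.
\emph{Neural Networks} 4(2):251--257.

\bibitem[Khrulkov and Oseledets(2019)]{khrulkov}
Khrulkov, V., and Oseledets, I. 2019.
Universality Theorems for Generative Models.
arXiv:1905.11520.

\bibitem[Leshno et~al.(1993)]{leshno}
Leshno, M.; Lin, V.~Ya.; Pinkus, A.; and Schocken, S. 1993.
Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function.
\emph{Neural Networks} 6:861--867.

\bibitem[Monico(2024)]{monico}
Monico, C. 2024.
An Elementary Proof of a Universal Approximation Theorem.
arXiv:2406.10002.

\bibitem[Pandeva and Schubert(2019)]{mmgan}
Pandeva, T., and Schubert, M. 2019.
MMGAN: Generative Adversarial Networks for Multi-Modal Distributions.
arXiv:1911.06663.

\bibitem[Perekrestenko, M\"uller, and B\"olcskei(2020)]{perekrestenko}
Perekrestenko, D.; M\"uller, S.; and B\"olcskei, H. 2020.
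Constructive Universal High-Dimensional Distribution Generation through Deep ReLU Networks.
arXiv:2006.16664.

\bibitem[Wang et~al.(2025)]{wang}
Wang, K.; Niu, H.; Wang, Y.; and Li, D. 2025.
Deep Generative Models: Complexity, Dimensionality, and Approximation.
arXiv:2504.00820.

\bibitem[Yang, Li, and Wang(2021)]{yang}
Yang, Y.; Li, Z.; and Wang, Y. 2021.
On the Capacity of Deep Generative Networks for Approximating Distributions.
arXiv:2101.12353.

\end{thebibliography}
\end{document}
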